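\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{The Total Cost of Handovers\\ in Distributed User-Network Association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the association algorithm of Coucheney, Touati and Gaujal, each mobile draws a cell at random in every slot and reinforces it, with a small constant step size $\eps$. Every change of cell is a handover. We deduct a price $c$ from the utility of a mobile at each handover, and ask how much the mobiles pay over the whole run.

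Suppose that utilities lie in a fixed interval $[2,R]$, that each mobile has at most $d$ cells, and that $\eps\le c\le1$. We prove that the expected total cost, averaged over the mobiles, is $O(\eps^{-1}\log(1/\eps))$. The constant depends only on $d$ and $R$, and not on the game, the number of mobiles or the price. The reason is that the cost paid measures the expansion of a volume which the replicator dynamics preserves when handovers are free.

For every such price and every large enough number of mobiles, this order is attained by a two-cell allocation game with repercussion utilities in $[2,4]$. For two cells, a fixed price, uniform initial strategies and runs of $\eps^{-1}\log^2(1/\eps)$ slots, the worst case is $(\frac12+o(1))\,\eps^{-1}\log(1/\eps)$.

\medskip
\noindent\textbf{Keywords:} Vertical Handover, Switching Costs, Allocation Games, Replicator Dynamics, Reinforcement Learning.
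\end{abstract}

\section{Introduction}

A mobile within range of several wireless networks can find out which one suits it by trying them. Coucheney, Touati and Gaujal~\cite{ctg} built an association algorithm on this principle. Each mobile keeps a probability vector over its cells, draws a cell in every slot, and reinforces it in proportion to a \emph{repercussion utility}, which is its marginal contribution to the throughput of that cell.

Handovers are the main drawback of such a method. They are the reason why pure limit points are sought in~\cite{ctg}, and their number is measured there by simulation, for a variant with adaptive steps. However, the utilities take no account of them. In this paper, a mobile that has just changed cell has a price $c$ deducted from its utility, and we ask for the total amount paid. A price discourages handovers, but it may be tiny compared with what a mobile gains by moving, and each move changes the incentives of the others. It is therefore not clear that any useful bound holds in all games.

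We obtain three results. They concern bounded positive utilities, a bounded number of cells per mobile, and a price at most half the smallest utility.

\smallskip
\noindent - First, in the replicator dynamics with a positive price, the cost paid is the logarithm of a Jacobian. In every game and from almost every starting point, it grows at most logarithmically with time. With repercussion utilities, almost every trajectory converges to a pure allocation in which no mobile can gain more than $c$ (Section~\ref{s:ode}).

\noindent - Second, for the algorithm itself, with a small step $\eps$ and a price $c\ge\eps$, the expected cost of the entire run, averaged over the mobiles, is $O(\eps^{-1}\log(1/\eps))$. This is uniform in the game, the number of mobiles and the price (Section~\ref{s:upper}). Thus any fixed price makes the number of handovers nearly linear in $1/\eps$. Without a price, it is already quadratic for two identical cells.

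\noindent - Last, this order is exact at each of these prices, even for two cells and repercussion utilities, when the number of mobiles is large. For two cells, a fixed price and runs of $\eps^{-1}\log^2(1/\eps)$ slots, we also find the leading constant (Section~\ref{s:lower}).

\smallskip
The update rule is that of Cross~\cite{cross}, also known as linear reward-inaction~\cite{sastry}. B\"orgers and Sarin~\cite{borgers} showed that it approximates the replicator dynamics over bounded times, and yet is eventually absorbed at a pure profile. The usual absorption argument waits for one action to be repeated forever, and gives a bound exponential in $1/\eps$. Fixation times of related rules have been studied in particular games~\cite{realpe}. The closest result we know of in the literature that covers all games is due to Cauvin, Legacci and Mertikopoulos~\cite{cauvin}. For continuous-time regularized learning with noisy payoffs, they bound the time a player needs to approach a pure strategy, by a quantity exponential in the inverse variance of the noise. These works have no switching cost.

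Switching costs have their own literature, both for bandits~\cite{dekel} and for repeated games~\cite{tsodikovich}. There, one designs a strategy for a known cost, and studies regret or values. Here the learning rule is given, and it sees the price only through the utility it receives.

Our method starts from the fact that the multi-population replicator dynamics preserves a volume~\cite{eshel}. This is commonly used to exclude mixed attractors, as in~\cite{ctg,flokas}. The effect on this volume of a population interacting with itself is also known~\cite{hofbauer,boone}, and Proposition~\ref{p:jac} below is a case of that computation. The main work is to pass to the discrete random algorithm, started from a single point and run forever. For this we compare the law of a run with that of a reversed run, as in fluctuation theorems~\cite{crooks}, and we average over nearby starting points, as in universal coding~\cite{kt}. The lower bound for small prices borrows the idea of Maxwell's demon~\cite{bennett}: some mobiles are used up in order to keep the others undecided.

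\section{Framework and Model}

This section recalls the games and the algorithm of~\cite{ctg}, and adds the price.

\subsection{Cells and utilities}

There are $N$ mobiles. Mobile $n$ chooses a cell $s_n$ in a set $\mathcal I_n$ of size $I_n$, and $s=(s_n)_n$ is called an \emph{allocation}. In an \emph{allocation game}, the throughput of a mobile depends only on its cell and on the set of mobiles in that cell. Let $W_i(A)$ be the total throughput of cell $i$ when it serves the set $A$. The \emph{repercussion utility} of $n$ is
\[
r_n(s)=W_{s_n}(A)-W_{s_n}(A\setminus\{n\}),\qquad A=\{m:s_m=s_n\}.
\]
When $n$ alone changes cell, $r_n$ varies by the same amount as the total throughput $F(s)$ of the network.

Our upper bounds hold for arbitrary utilities $r_n(s)$, including the throughputs themselves. We only assume that
\begin{equation}\label{e:ass}
2\le I_n\le d,\qquad 2\le r_n\le R,\qquad 0\le c\le1 .
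\end{equation}
The lower bound $2$ on utilities is a normalization, obtained from any positive lower bound by rescaling the step size and the price.

\subsection{The algorithm with a price}

Mobile $n$ holds a vector $q_n(t)$ in the simplex $\Delta_n$ of probabilities on $\mathcal I_n$, and $q_n(0)$ is uniform. In slot $t=0,1,\dots$, the mobiles independently draw cells $S_n(t)$ with laws $q_n(t)$. Mobile $n$ makes a \emph{handover} at time $t$ if $t\ge1$ and $S_n(t)\ne S_n(t-1)$. The update is
\begin{equation}\label{e:algo}
\begin{aligned}
q_n(t+1)&=(1-\gamma_n(t))\,q_n(t)+\gamma_n(t)\,e_{S_n(t)},\\
\gamma_n(t)&=\eps\,\bigl(r_n(S(t))-c\,\mathbf 1\{n\text{ makes a handover at time }t\}\bigr),
\end{aligned}
\end{equation}
where $e_i$ is the $i$th unit vector. Note that $\eps\le\gamma_n(t)\le R\eps$. We always take $R\eps\le1/2$. For $c=0$, this is the constant step algorithm of~\cite{ctg}.

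\begin{definition}
Let $H_n(T)$ be the number of handovers of mobile $n$ up to time $T$. We set
\[
h(T)=\frac1N\sum_n\E H_n(T),\qquad h=\lim_{T\to\infty}h(T).
\]
The \emph{total cost per mobile} is $c\,h$.
\end{definition}

\begin{example}\label{x:free}
Take two cells, $r_n\equiv3$ and $c=0$. If $p(t)$ is the probability of the first cell, then $\E[p(t)(1-p(t))]=\frac14(1-9\eps^2)^t$. A handover occurs at time $t+1$ with probability $(1-3\eps)\,\E[2p(t)(1-p(t))]$. Hence $h=(1-3\eps)/(18\eps^2)$.
\end{example}

\section{Replicator Dynamics with a Price}\label{s:ode}

We begin with the deterministic dynamics, in which the link between cost and volume is easiest to see. Let $f_{n,i}(q)$ be the expected value of $r_n$ when $n$ uses cell $i$ and the others draw their cells from $q$. Averaging the increment in~\eqref{e:algo} over two independent allocations $S(t-1)$ and $S(t)$ of law $q$ gives the vector field
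\begin{equation}\label{e:ode}
\frac{dq_{n,i}}{dt}=q_{n,i}\Bigl(f_{n,i}+cq_{n,i}-\sum_jq_{n,j}(f_{n,j}+cq_{n,j})\Bigr).
\end{equation}
Write $|\cdot|$ for the Euclidean norm. Two draws from $q_n$ differ with probability $1-|q_n|^2$, so we define the cost of a trajectory as
\[
\Gamma(t)=c\int_0^t\sum_n\bigl(1-|q_n(u)|^2\bigr)\,du .
\]

For each mobile, label one cell $0$ and use the coordinates $v_{n,i}=\log(q_{n,i}/q_{n,0})$, $i\ne0$. There are $D=\sum_n(I_n-1)$ of them. On one simplex, Lebesgue measure in these coordinates is
\begin{equation}\label{e:mu}
\mu(dx)=\frac{dx}{\prod_ix_i},
\end{equation}
where $dx$ is Lebesgue measure on any $I_n-1$ of the entries of $x$.

\begin{proposition}\label{p:jac}
In the coordinates $v$, the time-$t$ map of~\eqref{e:ode} has Jacobian determinant $e^{\Gamma(t)}$.
\end{proposition}

\begin{proof}
We have $\dot v_{n,i}=f_{n,i}-f_{n,0}+c(q_{n,i}-q_{n,0})$, and $f_{n,\cdot}$ does not depend on $q_n$. The contribution of mobile $n$ to the divergence is thus
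\[
c\sum_{i\ne0}\bigl(q_{n,i}(1-q_{n,i})+q_{n,0}q_{n,i}\bigr)=c\,(1-|q_n|^2).
\]
Liouville's formula concludes.
\end{proof}

Call an allocation a \emph{$c$-equilibrium} if no mobile $n$ can raise $r_n$ by more than $c$ by changing cell.

\begin{theorem}\label{t:ode}
Assume~\eqref{e:ass} and $c>0$.
\begin{enumerate}
\item[(a)] For almost every initial point, $\limsup_{t\to\infty}\Gamma(t)/\log t\le D$.
\item[(b)] If no allocation is a $c$-equilibrium, then $\liminf_{t\to\infty}\Gamma(t)/\log t>0$ for every interior initial point.
\item[(c)] With repercussion utilities, almost every trajectory converges to a pure allocation, which is a $c$-equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The speed of $v$ is bounded. For a bounded set $A$ of initial values of $v$ and $t\ge1$, the image of $A$ at time $t$ therefore has volume $\int_Ae^{\Gamma(t)}dv\le C_At^D$. So the part of $A$ on which $\Gamma(2^k)>D\log 2^k+2\log k$ has volume at most $C_A/k^2$. Apply the Borel--Cantelli lemma and the monotonicity of $\Gamma$.

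(b) Suppose that $s$ is not a $c$-equilibrium. Then, for some $n$ and $j$, the quantity $\log(q_{n,j}/q_{n,s_n})$ is negative and increases at a rate bounded away from zero in an open neighborhood of $s$. Choose these neighborhoods disjoint. At time $t\ge1$ all log-ratios are $O(t)$. Hence, for some constant $C$, the trajectory is outside all the neighborhoods at some time in $[t,Ct]$. There $\dot\Gamma$ is bounded away from zero. As $\dot\Gamma$ is Lipschitz in time, $\Gamma$ increases by a fixed amount on $[t,Ct+1]$.

(c) Extend $F$ multilinearly to mixed strategies and put $q_{n,i}=\xi_{n,i}^2$. Then~\eqref{e:ode} is the gradient flow of $\frac14(F+\frac c2\sum_n|q_n|^2)$ on a product of unit spheres. By \L ojasiewicz's theorem~\cite{loja}, every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges. If the limit is not pure, then $\Gamma$ grows linearly, which (a) excludes almost everywhere. A pure limit is a $c$-equilibrium by the argument of (b).
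\end{proof}

\section{The Cost of the Algorithm}\label{s:upper}

Theorem~\ref{t:ode} does not transfer to the algorithm by approximation. The run is infinite, the number of mobiles is arbitrary, and the uniform strategy may be an exceptional initial point. We therefore work with~\eqref{e:algo} directly. Section~\ref{s:step} describes one step, Section~\ref{s:back} reads a whole run backwards, and Section~\ref{s:bound} derives the bound.

In this section the utilities may depend on the slot, and we write $r_n(t,s)$. The letter $C$ denotes constants depending only on $d$ and $R$, and $\eps$ is small enough in terms of $d$ and $R$.

\subsection{One step}\label{s:step}

For a vector $z$ whose entries have a positive sum, let $\pi(z)$ be the probability vector proportional to the positive part of $z$.

\begin{proposition}\label{p:step}
Let $x$ be interior to $\Delta_n$, let $0<\gamma<1$, and let $x'=(1-\gamma)x+\gamma e_j$.
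\begin{enumerate}
\item[(a)] Under the change of variables $x\mapsto x'$, we have $x'_j\,\mu(dx')=x_j\,\mu(dx)$.
\item[(b)] We have $\pi(x'-\gamma e_j)=x$. If $\gamma+\eps c<1$ and $i\ne j$, then
\[
\pi_i\bigl(x'-(\gamma+\eps c)e_j\bigr)\ge x_i\,e^{\min(\eps c,\,x_j)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $x_j\,\mu(dx)=\prod_{i\ne j}(dx_i/x_i)$, and the map multiplies each $x_i$, $i\ne j$, by a constant.

(b) The first claim is immediate. In the second, the vector is proportional to $x-\frac{\eps c}{1-\gamma}e_j$. The positive part of the latter has $i$th entry $x_i$ and total mass $1-\min(\frac{\eps c}{1-\gamma},x_j)\le e^{-\min(\eps c,x_j)}$.
\end{proof}

Part (b) says that if we undo a step as though no price had been charged, we overestimate the probability of the previous cell whenever there was a handover. The gain is at least $e^{\eps c}$, unless the new cell had a very small probability.

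\subsection{Reading a run backwards}\label{s:back}

Fix a horizon $T$. A handover of $n$ at time $t$ is \emph{regular} if $q_{n,S_n(t)}(t)\ge2\eps$. Let $H'_n$ be the number of regular handovers up to time $T$. Let $\tau_n$ be the time of the last handover up to $T$, regular or not, with $\tau_n=0$ if there is none. Put
\[
h'=\frac1N\sum_n\E H'_n,\qquad \bar\tau=\frac1N\sum_n\E\tau_n,
\]
\[
\Lambda(u)=(d-1)\log(3+\eps u)+2\log\log(3+\eps u).
\]

\begin{proposition}\label{p:key}
Under~\eqref{e:ass}, we have $\displaystyle \eps c\,h'\le\frac{d-1}2\log\frac1\eps+\Lambda(\bar\tau)+C$.
\end{proposition}

\begin{proof}
A path $\mathbf s=(s(0),\dots,s(T))$ determines all the steps $\gamma_n(t)$ and strategies $q_n(t)$. Its probability is $P(\mathbf s)=\prod_n\prod_{t=0}^Tq_{n,s_n(t)}(t)$. We construct a second probability $\hat P$ on paths and use Jensen's inequality in the form
\begin{equation}\label{e:gibbs}
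\E\log\bigl(\hat P(\mathbf S)/P(\mathbf S)\bigr)\le0 .
\end{equation}

\emph{The backward law.} For $k\ge1$, let $T_k=\min(T,\lfloor2^k/\eps\rfloor)$ and
\[
Y_k=\bigl\{y\in\Delta_n:\ y_i\ge(1-R\eps)^{T_k+1}/(2d)\text{ for all }i\bigr\}.
\]
The log-ratios are bounded by $C2^k$ on $Y_k$, so $\mu(Y_k)\le C2^{k(d-1)}$. Each mobile independently draws its own seed $(k,y)$. The index $k$ has probability $1/(k(k+1))$, and $y$ follows $\mu$ restricted to $Y_k$ and normalized. The mobile sets $x(T_k+1)=y$ and draws $s_n(T)$ uniformly.

For $t=T,\dots,1$, once the allocation $s(t)$ is known, the mobiles choose their cells $s_n(t-1)$ independently, as follows. If $t>T_k$, then $s_n(t-1)=s_n(t)$. If $t\le T_k$, the cell is drawn from
\[
\pi\bigl(x(t+1)-\eps\,r_n(t,s(t))\,e_{s_n(t)}\bigr).
\]
This draw determines $\gamma_n(t)$, and the mobile then obtains $x(t)$ by solving
\begin{equation}\label{e:x}
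x(t+1)=(1-\gamma_n(t))\,x(t)+\gamma_n(t)\,e_{s_n(t)} .
\end{equation}
The entries of $x(t)$ may be negative, but they sum to one, so the procedure is always defined. Let $\hat P$ be the law of the resulting path. Given the seeds, the probability of $\mathbf s$ is a product over $n$ of factors that depend only on $\mathbf s$ and on the seed of $n$. Hence $\hat P(\mathbf s)=\prod_n\hat P_n(\mathbf s)$, where $\hat P_n$ is the $n$th factor averaged over its seed.

\emph{A lower bound on $\hat P_n$.} Fix $\mathbf s$ and $n$. We omit the index $n$ from $q$ and $\gamma$, and write $i_t=s_n(t)$. Let $k\ge1$ be minimal with $2^k\ge\eps\tau_n$. Then $T_k\ge\tau_n$ and $2^k\le2(1+\eps\tau_n)$. Define
\[
U=\bigl\{x\in\Delta_n:\ \max_i|x_i-q_i(0)|\le\sqrt\eps\bigr\},\qquad\text{so that}\quad\mu(U)\ge\eps^{(d-1)/2}/C .
\]
For $x\in U$, run~\eqref{e:x} forwards from $x(0)=x$. With $\rho(t)=\prod_{u<t}(1-\gamma(u))$, we have
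\begin{equation}\label{e:close}
x(t)-q(t)=\rho(t)\,(x-q(0)),\qquad x_i(t)\ge\frac{q_i(t)}2,\qquad x_i(t)\ge\frac{\rho(t)}{2d}.
\end{equation}
In particular $y=x(T_k+1)$ lies in $Y_k$, and $x_{i_t}(t)\ge\eps\ge\eps c$ at every regular handover. By Proposition~\ref{p:step}(b), the factor corresponding to the seed $(k,y)$ is at least
\[
\frac{e^{\eps cH'_n}}d\prod_{t=1}^{T_k}x_{i_{t-1}}(t)\ \ge\ \frac{e^{\eps cH'_n}}d\prod_{t=0}^{T_k}x_{i_t}(t+1).
\]
Integrate over these values of $y$, and change variables from $y$ to $x$ by applying Proposition~\ref{p:step}(a) at each step. This gives
\[
\hat P_n(\mathbf s)\ge\frac{e^{\eps cH'_n}}{d\,k(k+1)\,\mu(Y_k)}\int_U\ \prod_{t=0}^{T_k}x_{i_t}(t)\ \mu(dx).
\]
Extending the product up to $t=T$ only decreases it. By concavity of the logarithm,
\begin{equation}\label{e:pathwise}
\log\frac{\hat P_n(\mathbf s)}{\prod_{t=0}^Tq_{i_t}(t)}\ge\eps cH'_n-\frac{d-1}2\log\frac1\eps-\Lambda(\tau_n)-C-\int_U\sum_{t=0}^T\log\frac{q_{i_t}(t)}{x_{i_t}(t)}\,\frac{\mu(dx)}{\mu(U)} .
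\end{equation}

\emph{Taking expectations.} The set $U$ does not depend on the path. For fixed $x\in U$, both $x(t)$ and $q(t)$ are determined before slot $t$. By $\log u\le u-1$ and~\eqref{e:close}, the conditional expectation of the $t$th term of the last sum is
\[
\sum_iq_i(t)\log\frac{q_i(t)}{x_i(t)}\le\sum_i\frac{(q_i(t)-x_i(t))^2}{x_i(t)}\le2d^2\eps\,\rho(t)\le2d^2\eps(1-\eps)^t .
\]
These terms add up to at most $2d^2$. Now take expectations in~\eqref{e:pathwise}, average over $n$, and use~\eqref{e:gibbs} and the concavity of $\Lambda$.
\end{proof}

\subsection{The upper bound}\label{s:bound}

\begin{theorem}\label{t:upper}
There are $C$ and $\eps_0>0$, depending only on $d$ and $R$, with the following property. Let $\eps\le\eps_0$ and $c>0$. For any number of mobiles and any utilities $r_n(t,s)$ satisfying~\eqref{e:ass},
\begin{equation}\label{e:total}
c\,h\le\frac C\eps\log\frac1{\eps c}.
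\end{equation}
Moreover, for every $T\le\eps^{-2}$,
\begin{equation}\label{e:finite}
c\,h(T)\le\frac1\eps\Bigl(\frac{d-1}2\log\frac1\eps+\Lambda(T)+C\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
In each slot, a mobile makes an irregular handover with probability at most $2d\eps$. So $\eps c\,(h(T)-h')\le2d\eps^2T$. Since $\bar\tau\le T$, Proposition~\ref{p:key} gives~\eqref{e:finite}.

Now let $T$ be arbitrary. After an irregular handover into cell $j$ at time $t$, we have $q_{n,j}(t+1)\le(2+R)\eps$. A regular handover then occurs at time $t+1$ with conditional probability at least $1-(2+R+2d)\eps\ge1/2$. Counting the last slot separately, we get
\begin{equation}\label{e:reg}
h(T)\le3h'+1 .
\end{equation}

Next we bound $\bar\tau$. If a mobile uses the same cell in $m$ consecutive slots, its other cells are left with total probability at most $(1-\eps)^m$. So, given the history up to a handover (or up to time $0$), the next handover comes exactly $m$ slots later with probability at most $(1-\eps)^m$. Count this delay as zero if no handover follows. Its conditional mean is at most $\sum_mm(1-\eps)^m\le\eps^{-2}$. Summing over time $0$ and the handovers up to $T$, we get
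\begin{equation}\label{e:tau}
\bar\tau\le\eps^{-2}(1+h(T)).
\end{equation}

Put $Z=\eps c\,h(T)$, which is finite. By~\eqref{e:tau}, $3+\eps\bar\tau\le4(1+Z)/(\eps^2c)$. Proposition~\ref{p:key} and~\eqref{e:reg} then give
\[
Z\le C\log\frac1{\eps c}+C\log(1+Z).
\]
The last term is at most $Z/2$ plus a constant. Hence $Z\le C\log(1/(\eps c))$ with a new constant, and we let $T\to\infty$.
\end{proof}

\begin{remark}
The theorem also covers random utilities satisfying~\eqref{e:ass}, caused for instance by fading, provided that their randomness is independent of the draws of the mobiles. It suffices to condition on it.
\end{remark}

\section{Worst-Case Networks}\label{s:lower}

We now show that Theorem~\ref{t:upper} has the right order for $c\ge\eps$. Identical cells suffice when $c\ge\sqrt\eps$ (Section~\ref{s:ident}). For smaller prices we use interactions between mobiles. We show that utilities may be allowed to vary with time (Section~\ref{s:clock}), use this freedom to act on the strategies (Section~\ref{s:steer}), and assemble the game (Section~\ref{s:final}). From now on, $C$ and the constants in $O(\cdot)$ are absolute, and $\eps$ is small enough.

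\subsection{Two-cell games}

Let the cells be $0$ and $1$. For $G:\{0,1\}^N\to\mathbb R$, let $D_nG(s)$ be the value of $G$ with $s_n=1$ minus its value with $s_n=0$. Call $G$ \emph{admissible} if $|D_nG|\le1$ everywhere, for all $n$.

Give each mobile of cell $0$ the throughput $3$, and each mobile of cell $1$ the throughput $3+(G(s)-G(0))/\sum_ms_m$. Since $s$ is determined by the set of mobiles in cell $1$, this is an allocation game. Its repercussion utilities are
\[
r_n(s)=3+s_n\,D_nG(s).
\]
If $G$ is admissible, the throughputs and the utilities lie in $[2,4]$.

Write $p_n=q_{n,1}$ and $w_n(t)=2S_n(t)-1$, with $w_n(-1)=0$. Let $\E_t$ be the expectation given the history before slot $t$. Equation~\eqref{e:algo} gives $|p_n(t+1)-p_n(t)|\le4\eps$ and
\begin{align}
\E_t[p_n(t+1)-p_n(t)]&=\eps\,p_n(t)(1-p_n(t))\bigl(\E_t D_nG(S(t))+c\,w_n(t-1)\bigr),\label{e:drift}\\
\Prob\bigl(S_n(t+1)\ne S_n(t)\bigr)&\ge(1-4\eps)\,\E\bigl[2p_n(t)(1-p_n(t))\bigr].\label{e:rate}
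\end{align}

\subsection{Case of identical cells}\label{s:ident}

\begin{proposition}\label{p:ident}
Let $G=0$, $\eps\le c\le1$ and $T=\lfloor\log(c/\eps)/(\eps c)\rfloor$. Then $\eps c\,h(T)\ge\frac12\log(c/\eps)-C$.
\end{proposition}

\begin{proof}
Fix a mobile. Let $z=2p-1$, $\psi(z)=z(1-z^2)$ and $b_t=\max_{u\le t}\E z(u)^2$. By~\eqref{e:drift},
\[
\E z(t+1)^2\le\E z(t)^2+\eps c\,\E[\psi(z(t))\,w(t-1)]+C\eps^2 .
\]
For $t\ge1$ we have $\psi(z(t))=\psi(z(t-1))+O(\eps)$ and $\E_{t-1}w(t-1)=z(t-1)$. Hence $b_{t+1}\le(1+\eps c)b_t+C\eps^2$ for all $t\ge0$. Since $b_0=0$, we get $b_t\le C(\eps/c)(1+\eps c)^t$, and so $\sum_{t<T}b_t\le C/(\eps c)$. By~\eqref{e:rate}, $h(T)\ge\frac12(1-4\eps)\sum_{t<T}(1-b_t)$, which gives the claim.
\end{proof}

Comparing with~\eqref{e:finite} for $d=2$ gives the leading constant on short runs.

\begin{corollary}
Fix $c\in(0,1]$ and $R\ge4$, and let $T=\lfloor\eps^{-1}\log^2(1/\eps)\rfloor$. The supremum of $c\,h(T)$ over all games satisfying~\eqref{e:ass} with $d=2$ is $(\frac12+o(1))\,\eps^{-1}\log(1/\eps)$ as $\eps\to0$. Identical cells attain it to first order.
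\end{corollary}

The bound of Proposition~\ref{p:ident} loses its logarithm as $c$ approaches $\eps$. In the rest of the construction we assume that $0\le c\le\sqrt\eps$.

\subsection{From schedules to games}\label{s:clock}

A \emph{schedule} for $M$ mobiles is a sequence $G_0,\dots,G_T$ of admissible functions, where $G_t$ defines the utilities of slot $t$. A fixed game can imitate a schedule, because a large set of mobiles can serve as a clock.

\begin{proposition}\label{p:clock}
Fix $\eps$, $c\le\sqrt\eps$ and a schedule, and let $h_0>0$ be its value of $h(T)$. For every large enough $N$, there is a time-independent admissible function on $N$ mobiles for which $h\ge h_0/2$.
\end{proposition}

\begin{proof}
Form $K=\lfloor(N-N^{3/4})/M\rfloor$ groups of $M$ mobiles. The others, of which there are at least $N^{3/4}$, are the \emph{clock} mobiles. Write $s^k$ for the allocation of group $k$, and $m(s)$ for the fraction of clock mobiles in cell $1$.

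Consider a reference process in which the groups follow the schedule independently, and each clock mobile has utility $3+s_n/2$. Let $m_t=\E p_n(t)$ for a clock mobile, and let $g_t=\E G_t(S^k(t))$. These numbers do not depend on $N$. By~\eqref{e:drift} and $c<1/2$, we have $m_0<\dots<m_T$. Choose Lipschitz functions $\chi_t:[0,1]\to[0,1]$ with disjoint supports, such that $\chi_t=1$ near $m_t$. Let $\Psi_t(s)$ be the sum $\sum_k(G_t(s^k)-g_t)$, truncated to the interval $[-N^{2/3},N^{2/3}]$. Define
\[
G(s)=\frac12\sum_{n\text{ clock}}s_n+\sum_{t=0}^T\chi_t(m(s))\,\Psi_t(s).
\]
For a mobile in a group, $|D_nG|\le1$, because at most one $\chi_t(m(s))$ is nonzero and truncation is $1$-Lipschitz. For a clock mobile, $|D_nG-\frac12|$ is at most $N^{2/3-3/4}$ times a number independent of $N$. So $G$ is admissible for large $N$.

In the reference process, Chebyshev's inequality shows that, with probability tending to one,
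\[
|m(S(t))-m_t|\le N^{-1/4}\quad\text{and}\quad\Bigl|\sum_k\bigl(G_t(S^k(t))-g_t\bigr)\Bigr|\le N^{2/3}-1\qquad\text{for all }t\le T .
\]
On this event, for large $N$, the utilities given by $G$ at $S(t)$ are those of the reference process. If the two processes use the same random draws, they then coincide up to time $T$. Since $H_n(T)\le T$, the game $G$ has $h(T)\ge(KM/N)\,h_0-o(1)$ as $N\to\infty$.
\end{proof}

\subsection{Steering the strategies}\label{s:steer}

We build a schedule for
\[
M=\lfloor10^{-4}\log(1/\eps)\rfloor
\]
mobiles. The \emph{logit} of mobile $n$ is $x_n=\log(p_n/(1-p_n))$, so that $p_n=\phi(x_n)$ with $\phi(x)=1/(1+e^{-x})$.

Select two mobiles, say $1$ and $2$, with logits $x$ and $y$. The function $G=\alpha s_1+\beta s_2+\omega s_1s_2$ is admissible if $|\alpha|+|\omega|\le1$ and $|\beta|+|\omega|\le1$. A \emph{piece} of duration $\theta$ applies such a function for $\lfloor\theta/\eps\rfloor$ slots. Its \emph{ideal effect} is the time-$\theta$ flow of
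\begin{equation}\label{e:flow}
\dot x=\alpha+\omega\,\phi(y),\qquad\dot y=\beta+\omega\,\phi(x),
\end{equation}
with the other logits fixed. Pieces with $\omega=0$ are translations. A \emph{routine} is a sequence of at most six pieces, of total duration at most $100M$. It \emph{succeeds} if, at its end, every $p_n$ is within $\eps^{1/4}$ of the value given by the ideal effects, starting from the actual state at its beginning.

\begin{proposition}\label{p:track}
Given any history, a routine succeeds with probability at least $1-\eps$.
\end{proposition}

\begin{proof}
In the variables $p$, the field~\eqref{e:flow} is $2$-Lipschitz for the maximum norm. By~\eqref{e:drift}, one slot is an Euler step of length $\eps$, plus a drift of size at most $\eps c\le\eps^{3/2}$, plus a martingale increment bounded by $8\eps$. There are at most $100M/\eps$ slots. By the maximal form of Azuma's inequality, all $M$ martingales stay within $\eps^{1/3}$ of zero, except with probability $2M\exp(-\eps^{-1/3}/(CM))\le\eps$. Gronwall's lemma then bounds the error by $(\eps^{1/3}+CM\sqrt\eps)\,e^{200M}\le\eps^{1/4}$.
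\end{proof}

Note that $\eps^{1/4}\le e^{-2500M}$. An error of this size on $p_n$ is an error of at most $e^{-100M}$ on $x_n$ when $|x_n|\le6M$.

At each stage, a prescribed set of $m\le M$ mobiles is called \emph{live}, and $X\in\mathbb R^m$ is the vector of their logits. The routines below are fixed in advance and do not depend on $X$.

\begin{proposition}\label{p:linear}
The following maps can be applied to $X$, with the stated Euclidean errors when all routines succeed.
\begin{enumerate}
\item[(a)] If $|X|\le2\sqrt M$: a rotation of two live coordinates, or the map $(x,y)\mapsto(2x,y/2)$, with $O(1)$ routines and error at most $e^{-4M}$.
\item[(b)] If $|X|\le\sqrt M$: any element of $SO(m)$, with $O(M^2)$ routines and error at most $e^{-3M}$. The number of slots is the same for all elements.
\end{enumerate}
\end{proposition}

\begin{proof}
We first realize the shear $(x,y)\mapsto(x+\lambda y,y)$, for $|\lambda|\le1$ and $|x|,|y|\le M$. Translate by $(-18M,-6M)$. Then apply $(\alpha,\beta,\omega)=(0,\frac12,\frac\lambda2)$ for a duration $24M$. Throughout this piece the first logit is at most $-5M$, so the second moves at speed $\frac12+O(e^{-5M})$. The first logit thus increases by
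\[
\lambda\int_{y-6M}^{y+6M}\phi(u)\,du+O(M^2e^{-5M})=\lambda(y+6M)+O(M^2e^{-5M}).
\]
Finally translate by $((18-6\lambda)M,-6M)$, over a duration $24M$. This routine has duration $66M$ and performs the shear with error $O(M^2e^{-5M})$.

A rotation of angle $|\vartheta|\le\pi/2$ is a product of three shears along alternate axes, with coefficients $-\tan\frac\vartheta2$, $\sin\vartheta$ and $-\tan\frac\vartheta2$. Any plane rotation is a product of two such rotations. The matrix $\mathrm{diag}(2,\frac12)$ is also a fixed product of shears with $|\lambda|\le1$, since these generate $SL_2(\mathbb R)$. The intermediate vectors have norm $O(\sqrt M)\le M$, which proves (a).

An element of $SO(m)$ is a product of $m(m-1)/2$ rotations of coordinate planes. These are isometries, so their errors add up. This proves (b).
\end{proof}

The maps above preserve volume, so they cannot shrink all logits at once. The next operation does so, at the expense of one mobile.

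\begin{proposition}\label{p:cool}
Let $m\ge2$. There is a sequence of at most $2e^{26M}$ routines with the following property. If $|X|^2\le M$ at its beginning and all routines succeed, then $|X|^2\le M/2$ at its end, after one prescribed mobile is removed from the live set.
\end{proposition}

\begin{proof}
Take two live mobiles with logits $x$ and $y$, and write $p=\phi(x)$, $v=\phi(y)$. We first bring $x$ extremely close to $0$, using up the second mobile.

Translate both logits by $-4M$. Then $p,v\in[e^{-5M}/3,\,2e^{-3M}]$. Let $\eta=e^{-20M}$, and repeat the following routine $\lceil e^{26M}\rceil$ times. In pieces 1, 3 and 5, $\alpha=\beta=0$.
\begin{enumerate}\itemsep0pt
\item Apply $\omega=1$ for a duration $\eta$.
\item Translate $x$ by $-20M$.
\item Apply $\omega=-1$ for a duration $2\eta$.
\item Translate $y$ by $\log2$.
\item Apply $\omega=1$ for a duration $\eta$.
\item Undo the two translations.
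\end{enumerate}
Suppose that $p\le3/4$ when the routine starts. During pieces 3 and 5 we have $\phi(x)=O(\eta)$, so these pieces move $y$ by $O(\eta^2)$. Also $\phi(y+\log2)=2v/(1+v)$. Uniformly in $y$, the ideal increments over the routine are therefore
\begin{equation}\label{e:cycle}
\Delta x=\eta\Bigl(v-2v+\frac{2v}{1+v}\Bigr)+O(\eta^2),\qquad\Delta y=\eta\,p+O(\eta^2).
\end{equation}
Since $\eps^{1/4}\le\eta^2$, the actual increments satisfy
\[
\Delta p=\eta\,p(1-p)\frac{v(1-v)}{1+v}+O(\eta^2),\qquad\Delta v=\eta\,p\,v(1-v)+O(\eta^2).
\]
In particular, $(1-p)(1+v)$ changes by only $O(\eta^2)$. Over all repetitions, these error terms add up to $O(e^{-14M})$. By induction, after each repetition,
\begin{equation}\label{e:inv}
(1-p)(1+v)=1+O(e^{-3M}),
\end{equation}
and this implies $p\le3/4$. The main terms of $\Delta p$ and $\Delta v$ are nonnegative. So, from one repetition to any later one, neither $p$ nor $v$ falls by more than $O(e^{-14M})$. Both stay above $e^{-5M}/4$.

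As long as $v\le1-e^{-3M}$, we have $|y|\le5M+2$, and by~\eqref{e:cycle} each repetition raises $y$ by at least $\eta e^{-5M}/5$. If this held throughout, $y$ would rise by $e^M/5$, which is impossible. Hence $v=1-O(e^{-3M})$ at the end. By~\eqref{e:inv}, $p=\frac12+O(e^{-3M})$, that is, $x=O(e^{-3M})$. Meanwhile, each other live logit has moved by $O(e^{-74M})$.

Remove the second mobile from the live set. For every remaining live mobile $n$ other than the first, apply $(x,x_n)\mapsto(2x,x_n/2)$ by Proposition~\ref{p:linear}(a). Between these operations, $|x|\le2^M\,O(e^{-3M})=o(1)$, and each $x_n$ is halved up to an error $O(Me^{-4M})$. The final norm is at most $\frac12\sqrt M+o(1)$.
\end{proof}

\subsection{The lower bound}\label{s:final}

\begin{theorem}\label{t:lower}
There are absolute constants $\kappa,\eps_0>0$ with the following property. For $\eps\le\eps_0$, $0\le c\le1$ and every $N\ge N_0(\eps,c)$, there is a time-independent allocation game with $N$ mobiles and two cells, with throughputs and repercussion utilities in $[2,4]$, on which algorithm~\eqref{e:algo} with repercussion utilities has
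\[
h\ge\kappa\,\frac{\log(1/\eps)}{\eps\,(\eps+c)} .
\]
\end{theorem}

\begin{proof}
For $c\ge\sqrt\eps$, this follows from Proposition~\ref{p:ident}. For $c\le\sqrt\eps$, Proposition~\ref{p:clock} shows that it suffices to find a schedule with this property.

\emph{The schedule.} Let $\delta=e^{-M}$, and let $a>0$ be a small absolute constant, chosen below. At first all $M$ mobiles are live and $X=0$. There are $\lfloor M/2\rfloor$ \emph{rounds}. A round consists of $\lfloor a/\delta\rfloor$ \emph{blocks}, followed by the operation of Proposition~\ref{p:cool}. Thus $m\ge M/2$ at all times. A block applies a rotation $\mathcal O\in SO(m)$ by Proposition~\ref{p:linear}(b), and then makes a \emph{pause}, in which $G=0$ for
\[
t_p=\Bigl\lfloor\frac\delta{\eps(\eps+c)}\Bigr\rfloor\ge\frac\delta{2\eps(\eps+c)}
\]
slots. For now, the rotations are independent and Haar distributed. Their role is to spread $Q=|X|^2$ evenly over the mobiles. We show that $Q$ stays below $M$ between blocks with probability at least $1/2$.

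\emph{One pause.} Given the history at the beginning of a pause, the mobiles evolve independently during it. Let $J_n$ be the increment of $p_n$ over the pause. We have $t_p\,\eps c\le\delta$ and $t_p\,\eps^2\le\delta$. By~\eqref{e:drift}, conditionally on that history,
\[
|\E J_n|\le\delta,\qquad\E J_n^2\le C\delta .
\]
By Azuma's inequality, $p_n$ strays more than $\delta^{1/3}$ from its starting value during the pause with probability at most $2\exp(-\delta^{-1/3}/C)$. Call such an event, or the failure of a routine, an \emph{accident}. The schedule has at most $e^{27M}$ routines and pauses. So the probability of any accident tends to zero with $\eps$.

\emph{One block.} Let $V(p)=\log^2(p/(1-p))$, so that $Q=\sum V(p_n)$. Here and below, sums are over live mobiles. Both $|V'|$ and $|V''|$ are at most $Ce^{3|x|}$ at $p=\phi(x)$.

Call a block \emph{active} if $Q\le M$ at its beginning and no accident has occurred before its pause. For an active block, with $p_n$ and $x_n$ taken at the beginning of the pause, set
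\[
\zeta=\delta+\sum V'(p_n)J_n+C_1\sum e^{3|x_n|}\min(J_n^2,\delta^{2/3}),\qquad E=\sum e^{6|x_n|}.
\]
For other blocks, set $\zeta=E=0$. Consider an active block with no accident in its pause. The rotation changes $Q$ by less than $\delta$. As $|x_n|\le\sqrt M+1$, each logit moves by $O(e^{\sqrt M}\delta^{1/3})$ during the pause. By Taylor's formula, $Q$ increases by at most $\zeta$ over the block, for a suitable absolute constant $C_1$.

Condition on the history at the beginning of the pause of an active block. The first sum in $\zeta$ has mean $O(\delta E)$ and, by independence, variance $O(\delta E)$. The second has mean $O(\delta E)$ and is at most $\delta^{2/3}E$. Since $1\le E\le Me^{6\sqrt M+6}\le\delta^{-2/3}$, the conditional expectations of $\zeta$ and $\zeta^2$ are both at most $C\delta E$.

Now average over $\mathcal O$. For the vector $X$ at the beginning of the block, the $2k$th moment of a coordinate of $\mathcal OX$ is
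\[
\frac{(2k-1)!!\;|X|^{2k}}{m(m+2)\cdots(m+2k-2)} .
\]
When $|X|^2\le M\le2m$, this is at most the same moment of a centered Gaussian variable of variance $2$. So the conditional mean of $E$ is at most $CM$. If $\mathcal F$ denotes the history before the block, we have shown that
\[
\E[\zeta\mid\mathcal F]\le C_2\delta M,\qquad\E[\zeta^2\mid\mathcal F]\le C_2\delta M,
\]
where $C_2$ is absolute and does not depend on $a$.

\emph{The rounds.} Take $a=1/(32C_2)$. In one round, the partial sums of the conditional means of $\zeta$ are at most $C_2aM\le M/4$. By Doob's inequality, the centered partial sums exceed $M/4$ with probability at most $16C_2a/M$. Over all rounds, this happens with probability at most $8C_2a=1/4$.

Thus, with probability at least $1/2$, there is no accident and the partial sums of $\zeta$ within each round are at most $M/2$. On this event, induction and Proposition~\ref{p:cool} show that $Q\le M/2$ at the beginning of each round and $Q\le M$ at the end of each block. Then $Q\le M+1$ throughout every pause. So, in every slot of every pause, at least $M/2-(M+1)/9\ge M/4$ mobiles have $|x_n|\le3$.

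\emph{Counting handovers.} The pauses occupy a deterministic set of
\[
\lfloor M/2\rfloor\,\lfloor a/\delta\rfloor\,t_p\ \ge\ \frac M{C\eps(\eps+c)}
\]
slots. Summing~\eqref{e:rate} over these slots and over the mobiles, we find at least $M^2/(C\eps(\eps+c))$ handovers in expectation. Some fixed choice of the rotations does at least as well as this average. For the resulting schedule, $h(T)\ge M/(C\eps(\eps+c))$, as required.
\end{proof}

Theorems~\ref{t:upper} and~\ref{t:lower} together answer our question.

\begin{corollary}
Fix $d\ge2$ and $R\ge4$. For small $\eps$, uniformly in $c\in[\eps,1]$, the supremum of the total cost per mobile over all numbers of mobiles and all games satisfying~\eqref{e:ass} is
\[
\sup\,c\,h=\Theta\Bigl(\frac1\eps\log\frac1\eps\Bigr).
\]
The same holds for the supremum over two-cell allocation games with repercussion utilities satisfying~\eqref{e:ass}.
\end{corollary}

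\begin{remark}
Theorem~\ref{t:lower} includes the original algorithm, $c=0$. Compared with Example~\ref{x:free}, it shows that mobiles guided by repercussion utilities can make more handovers than mobiles that are indifferent between their cells, by a factor at least of order $\log(1/\eps)$.
\end{remark}

\section{Conclusion and Future Works}

When handovers are charged to the utilities at a price between $\eps$ and $1$, the worst-case amount paid per mobile has the same order at every price. The worst-case number of handovers is therefore inversely proportional to the price, up to constants, however large the network.

Several points are not settled here. We have the leading constant only for short runs. Our bounds are averages over mobiles, and they concern constant steps without a stopping test. The quality of the final allocation is established only for the deterministic dynamics. Finally, the games used for small prices are very large and artificial, and it would be useful to know the worst case for realistic WiFi and WiMAX throughputs.

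\end{document}
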